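# Learning a generic Markov chain from a path of length $n^{4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study Markov chains on $n$ states that need not consist of finitely many clusters. Suppose that we observe one sample path with anonymous states, and that the transition matrix approaches a bounded positive kernel as $n$ grows. We present an algorithm that recovers the entire chain, up to relabelling, from a path of length $\omega(n^{4/5})$. Such a path can miss almost all states. We assume no bound on rank, smoothness or latent dimension, only a cyclicity condition that holds almost surely for two broad classes of random kernels. We also prove matching lower bounds. Around every cyclic kernel with more than three latent points, the required length is $n^{3/4}$ if the stationary density separates those points, and $n^{4/5}$ if it does not. With independent transitions instead of a path, no exponent below one suffices for kernels of infinite rank. As consequences, we estimate the number of clusters at every resolution, the singular values and the entropy rate from a sublinear path.

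**Contents:** 1 Introduction · 2 State of the art · 3 The Collision Algorithm · 4 Main results · 5 Proof of the optimality of Algorithm 1 · 6 Conclusion

## 1 Introduction

A Block Markov Chain (BMC) is the sequential counterpart of the Stochastic Block Model. Its $n$ states are divided over $K$ clusters, and a transition probability depends only on the clusters of the two states involved. Sanders, Proutière and Yun [14] showed that the clusters can be recovered from a path of length $T_n=\omega(n)$. Cronk [4], and then van Vuren, Cronk and Sanders [18], removed the need to know $K$.

The thesis [4] also shows where this theory stops. On perturbed BMCs and on a DNA sequence its estimates of $K$ keep growing with the path length, which it attributes to a transition matrix of full rank. As an example, think of an animal that moves between sites. If its preferences vary gradually with moisture and shade, then no finite number of clusters is correct. What one wants to know is the whole chain, apart from the names of its states, since this determines the best block model at every resolution.

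One would expect that learning the whole chain takes more data than recovering a few clusters. We prove that generically it takes far less.

### 1.1 Focus of this paper

In [4] it is asked how $K$ can be estimated and how long the path must be. We take up the corresponding questions when no true $K$ exists:

- Can the structure of a general chain be recovered before most states have been visited?
- What is the shortest path that allows this?

We answer both for the class of *cyclic* limit kernels, defined in Section 3.1.

| Data | Cyclic kernel with more than three latent points | Required length |
|---|---|---|
| One path | The stationary density separates the points | $n^{3/4}$ |
| One path | It does not separate them | $n^{4/5}$ |
| Independent transitions | Infinite rank | at least $n^{1-o(1)}$ |

The first two rows are sharp, without logarithmic factors. The second covers random smooth kernels in every latent dimension from two upwards. The third shows that the dependence between observations, usually an obstacle in the analysis of BMCs, is what makes the result possible.

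### 1.2 Methodology

A short path carries information through *collisions*, that is, repeated visits to a state. A configuration of $s$ short pieces of the path, linked by $s-1$ collisions, occurs about $T_n^s/n^{s-1}$ times. This order does not depend on the time lags inside the pieces. Five pieces therefore give access to infinitely many statistics.

Firstly, we use pairs of pieces to describe a family of functions on the latent space. Cyclicity says that these functions span $L^2$. Secondly, four pieces give their inner products and five pieces give their multiplication table. Thirdly, we rebuild the latent space from this table by repeated spectral splitting.

For the lower bound we deform the kernel in a way that preserves the inner products but changes the multiplication table. We then prove that a shorter path cannot reliably detect the change.

### 1.3 Related work

#### 1.3.1 Learning Markov chains

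The guarantees for BMCs [14], [18] and for low-rank chains [20] need paths of at least linear length. With state labels included, learning a general chain takes order $n^2$ steps [19]. Estimating its entropy rate takes order $n^2/\ln n$ steps in the worst case [6]. Huang, Kakade, Kong and Valiant [8] prove that $\Omega(n)$ steps are needed even to distinguish a two-state hidden Markov model from uniform noise. This rules out sublinear estimation of the entropy rate in the worst case. Their example has a uniform stationary distribution and is not cyclic. Klus and Bramburger [10] learn kernels from random walks, but observe the latent positions.

#### 1.3.2 Collision statistics

For independent samples, learning a distribution up to relabelling takes order $n/\ln n$ samples [17], and its $s$th power sum takes $n^{1-1/s}$ [1]. Intersections of random walks are used in [2] to estimate the size and mixing time of a graph. Our lower bound adapts the strategy of Poissonization and moment matching found in [13].

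#### 1.3.3 Methods of moments

The closest identifiability result is by Bickel, Chen and Levina [3]. They identify a graphon from its iterated degree functions, under a spectral condition analogous to cyclicity. Their method uses subgraphs of unbounded size, whereas ours never uses more than five pieces of the path.

Representing operators by matrices of observable moments is familiar from [7]. Recovering points from a compressed multiplication operator goes back to Gaussian quadrature [5]. Our matrices need not commute, so we apply their spectral projections in sequence, as for successive measurements in quantum mechanics.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius or Hilbert–Schmidt norm. For vectors and functions, $\|\cdot\|$ is the Euclidean or $L^2$ norm. Probability spaces are standard Borel. The constant $C$ does not depend on $n$ and may change between lines. An event holds with high probability if its probability tends to one.

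## 2 State of the art

### 2.1 Block Markov Chains

A BMC with cluster map $\sigma:[n]\to[K]$, clusters $\mathcal V_k$ and cluster transition matrix $p$ has transition probabilities

$$P_{x,y}=\frac{p_{\sigma(x),\sigma(y)}}{|\mathcal V_{\sigma(y)}|},\qquad \frac{|\mathcal V_k|}{n}\to\alpha_k>0 .$$

If the clusters are distinguishable and $T_n=\omega(n)$, then $K$ and the clusters can be estimated consistently [18]. Notice that $nP_{x,y}$ approaches the function $W(k,l)=p_{k,l}/\alpha_l$ on the probability space $([K],\alpha)$. We now allow any probability space.

### 2.2 Limits of Markov chains

A *kernel* on $(\Omega,\alpha)$ is a function $W\in L^2(\alpha\otimes\alpha)$. We identify it with the operator $Wh(x)=\int W(x,y)h(y)\,\alpha(dy)$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\alpha)$ and $W^T$ for the adjoint.

A kernel is *Markov* if $W\ge0$ and $W1=1$. It is *admissible* if moreover $\eta^{-1}\le W\le\eta$ for some $\eta$. An admissible kernel has a unique stationary law $\pi=\rho\alpha$, and $\eta^{-1}\le\rho\le\eta$. Its time reversal $W^*$ is the adjoint of $W$ in $L^2(\pi)$.

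We identify an $n\times n$ matrix $P$ with the kernel $nP_{x,y}$ on $[n]$ with the uniform law. This preserves both norms. A coupling of two probability spaces acts as a fractional relabelling, and lets us view kernels on both spaces as kernels on their product. Following graph limit theory [9], define

$$\delta_S(W,W')\triangleq\inf\|W-W'\|,\qquad \delta_F(W,W')\triangleq\inf\|W-W'\|_F,$$

where the infima are over couplings. Gluing couplings gives the triangle inequality. Relabelling cannot be avoided, because a sublinear path never sees most states.

We observe $X_0,\dots,X_{T_n}$ from a chain $P_n$ that satisfies the following.

**Assumption (A).** There is an admissible $W$ with $\delta_S(P_n,W)\to0$, and $P_n$ has a stationary distribution $\Pi_n$ with $\eta^{-1}\le n\Pi_n\le\eta$.

The basic example is the chain *sampled from* $W$. Draw hidden positions $y_1,\dots,y_n$ independently from $\alpha$, put

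$$P_n(x,x')=\frac{W(y_x,y_{x'})}{\sum_zW(y_x,y_z)},$$

and start from the law $\pi_n(x)\propto\rho(y_x)$. Approximating $W$ by a step function shows that $\delta_F(P_n,W)\to0$ in probability. Our results for deterministic $P_n$ apply to such random chains by passing to almost surely convergent subsequences.

Assumption (A) also covers BMCs with $p>0$. It covers the random walk on a random graph with edge probabilities $a_nS(y_x,y_{x'})$ as well, when $S$ is symmetric and bounded away from $0$ and $\infty$ and $na_n=\omega(\ln n)$; see [12]. For dense weighted graphs, limits always exist along subsequences [11].

## 3 The Collision Algorithm

### 3.1 Cyclic kernels

**Definition 1.** *An admissible kernel is* cyclic *if each of the families $(W^j\rho)_{j\ge0}$ and $(W^{*j}\rho)_{j\ge0}$ spans a dense subspace of $L^2(\alpha)$. We say that $\rho$* separates *if every measurable function on $\Omega$ is almost everywhere a function of $\rho$. Put $r(W)=4$ if $\rho$ separates, and $r(W)=5$ otherwise.*

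For a BMC, cyclicity says that two $K\times K$ determinants are nonzero. For a reversible kernel, it says that all eigenvalues are simple and that no eigenfunction is orthogonal to $\rho$ in $L^2(\pi)$.

Let $(Z_t)_{t\in\mathbb Z}$ be the stationary chain with kernel $W$. Define

$$f_j(x)\triangleq\rho(x)\,\mathbb E[\rho(Z_j)\mid Z_0=x]\quad(j\in\mathbb Z),\qquad \phi_0\triangleq1/\rho,\qquad\phi_k\triangleq W^k\rho\quad(k\ge1).$$

For $j\ge0$ we have $f_j=\rho\,W^j\rho$ and $f_{-j}=\rho\,W^{*j}\rho=(W^T)^j\rho^2$. Put $G_{i,j}\triangleq\langle f_i,f_j\rangle$. For $i,j\ge0$ we obtain

$$\langle f_{-i},Wf_j\rangle=G_{-i-1,j},\qquad H^{k}_{i,j}\triangleq\langle f_{-i},\phi_kf_j\rangle=\mathbb E\big[\rho(Z_{-i})\,(\rho\phi_k)(Z_0)\,\rho(Z_j)\big].\tag{1}$$

The last equality holds because past and future are independent given $Z_0$. Here $\rho\phi_0=1$, and $\rho\phi_k=f_k$ for $k\ge1$. All these definitions apply to $P_n$ too, with $\rho_n=n\Pi_n$. We mark those versions with an index $n$.

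### 3.2 Counting collisions

Fix $r\in\{4,5\}$. Truncate the path so that $T_n\le n$, and set

$$w\triangleq T_n^r/n^{r-1},\qquad L\triangleq\lceil\tfrac12\ln w\rceil,\qquad M\triangleq\lfloor T_n/12\rfloor .$$

For $a=1,\dots,5$ let $I_a=\{2aM+1,\dots,(2a+1)M\}$. Define

$$\hat\rho^{a}(x)=\frac nM\sum_{t\in I_a}\mathbb 1[X_t=x],\qquad \hat f^{a}_j(x)=\frac nM\sum_{t\in I_a}\mathbb 1[X_t=x]\,\hat\rho^{a+1}(X_{t+j}),$$

where the second formula is used for $a=1,3$. Our estimates are

$$\hat G_{i,j}=\tfrac12\langle\hat f^1_i,\hat f^3_j\rangle+\tfrac12\langle\hat f^1_j,\hat f^3_i\rangle,\qquad \hat H^k_{i,j}=\frac1M\sum_{t\in I_5}\hat\rho^3(X_{t-i})\,\hat f^1_k(X_t)\,\hat\rho^4(X_{t+j}).\tag{2}$$

For $k=0$ the middle factor in $\hat H^k$ is replaced by $1$. All indices are at most $L$ in absolute value. When $r=4$, only $k=0$ is used.

### 3.3 Splitting into clusters

The following matrices have indices $0\le i,j<L$. Let

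$$\hat G_{+}=(\hat G_{i,j})+I/L,\qquad\hat G_{-}=(\hat G_{-i,-j})+I/L,\qquad\hat G_{\times}=(\hat G_{i,-j}),$$

and define

$$\mathcal R(Y)\triangleq\hat G_+^{-1/2}\,\hat G_\times\,\hat G_-^{-1}\,Y\,\hat G_+^{-1/2}.\tag{3}$$

If $\hat G_+$ or $\hat G_-$ is not positive definite, the algorithm returns the constant kernel.

> **Algorithm 1: The Collision Algorithm**
>
> **Data:** $n$, $r\in\{4,5\}$ and a path $X_0,\dots,X_{T_n}$.
> **Result:** cluster weights $\hat\alpha$ and a kernel $\hat W$ on the clusters.
>
> 1. Compute the estimates (2).
> 2. Put $\hat B=\mathcal R\big((\hat G_{-i-1,j})\big)$ and $\hat A_k=\frac12\big(\mathcal R(\hat H^k)+\mathcal R(\hat H^k)^T\big)$. Let $v$ be $\hat G_+^{-1/2}\mathbf 1$ scaled to unit length.
> 3. For $i=1,\dots,L$, draw an independent standard exponential threshold $\vartheta_i$. Put $k_i=0$ if $r=4$. If $r=5$, let $2^{k_i}$ be the largest power of two dividing $i$.
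> 4. Let $E_i^1$ project onto the eigenvectors of $\hat A_{k_i}$ with eigenvalue above $\vartheta_i$, and let $E_i^0=I-E_i^1$.
> 5. For $b\in\{0,1\}^L$ put $E_b=E_L^{b_L}\cdots E_1^{b_1}$, $\hat\alpha_b=\|E_bv\|^2$ and $z_b=E_b^TE_bv$.
> 6. On the clusters with $\hat\alpha_b>0$, return $\hat W(b,b')=z_b^T\hat Bz_{b'}/(\hat\alpha_b\hat\alpha_{b'})$.

Each function in Section 3.2 has at most $M$ nonzero values, and $4^L=O(T_n)$. The algorithm therefore uses $T_n(\ln T_n)^{O(1)}$ arithmetic operations.

**Theorem 1.** *Assume (A) with $W$ cyclic. Let $r\ge r(W)$ and $T_n=\omega(n^{1-1/r})$. Then, from any initial state, the output of Algorithm 1 satisfies*

$$\delta_S(\hat W,P_n)=o_{\mathbb P}(1).$$

*If $\delta_F(P_n,W)\to0$, then also $\delta_F(\hat W,P_n)=o_{\mathbb P}(1)$. In particular, the choice $r=5$ learns every cyclic kernel from a path of length $\omega(n^{4/5})$.*

The kernel $\hat W$ need not be Markov. However, averaging $P_n$ over the clusters, under any coupling, gives a Markov kernel that is at least as close to $\hat W$ as $P_n$ is. Replacing $\hat W$ by the nearest Markov kernel on its clusters thus at most doubles the error. The result is a BMC with parameters $\hat\alpha$ and $\hat p_{b,b'}=\hat W(b,b')\hat\alpha_{b'}$.

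## 4 Main results

### 4.1 Random kernels are cyclic

**Theorem 2.**

*(a) Let $e_0=1,e_1,\dots$ be an orthonormal basis of $L^2(\alpha)$. Let $S(x,y)=\sum_{j,k}\xi_{jk}e_j(x)e_k(y)$ be a random symmetric kernel whose coefficients $(\xi_{jk})_{j\le k}$ are independent and have laws without atoms. Almost surely, if $S$ is bounded away from $0$ and $\infty$, then the kernel $W(x,y)=S(x,y)/\int S(x,z)\,\alpha(dz)$ is cyclic.*

*(b) Let $\rho$ be a nonconstant probability density, bounded away from $0$ and $\infty$. Let $1,e_1,e_2,\dots$ be an infinite orthonormal basis of $L^2(\rho\alpha)$, and put*

$$W(x,y)=\rho(y)\Big(1+\sum_{j,k\ge1}(m_{jk}+\sigma_j\sigma_k\xi_{jk})\,e_j(x)e_k(y)\Big).$$

*Here the $\xi_{jk}$ are independent standard Gaussians, $\sigma_j>0$, $\sum_j\sigma_j^2<\infty$, and finitely many of the constants $m_{jk}$ are nonzero. Almost surely, if $W$ is admissible, then it is cyclic.*

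By (a), an arbitrarily small random perturbation makes any admissible reversible kernel cyclic. Suppose that $\Omega$ is a cube of dimension at least two and that $S$ is continuously differentiable. Then $\rho$ is either constant or locally a coordinate, so $r(W)=5$ whatever the dimension.

Part (b) includes nonreversible BMCs with nonuniform stationary law, perturbed by Gaussian noise of infinite rank. There $\rho$ takes finitely many values, so again $r(W)=5$.

### 4.2 The influence of the path length

Call an estimator $\tilde W$ *consistent at* $W$ if $\delta_S(\tilde W,W)=o_{\mathbb P}(1)$ for the chain sampled from $W$. By *independent transitions* we mean $T_n$ copies of $(X_0,X_1)$ that are independent given $P_n$.

**Theorem 3.** *Let $W$ be cyclic, and suppose that one of the following holds.*

*(a) $\dim L^2(\alpha)\ge4$, and we observe a path of length $T_n=O(n^{1-1/r(W)})$.*

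*(b) $\dim L^2(\alpha)=\infty$, and we observe $T_n=O(n^{1-c})$ independent transitions for some $c>0$.*

*Then there are cyclic kernels $W_t$ on $(\Omega,\alpha_t)$, for $t$ in an interval $[0,t_0]$, with $r(W_t)=r(W)$ and*

$$\|W_t-W\|_\infty+\|d\alpha_t/d\alpha-1\|_\infty=O(t),$$

*such that every estimator is consistent at $W_t$ for at most one $t$.*

Like the lower bound in [14], this is a local statement. It shows that Theorem 1 cannot be improved even on an arbitrarily small neighbourhood of a given cyclic kernel.

### 4.3 Estimates for $K$, the singular values and the entropy rate

Let $e_K(V)$ be the $\delta_S$-distance from a kernel $V$ to the set of Markov kernels on at most $K$ points. The *number of clusters at resolution* $\varepsilon$ is $K_\varepsilon(V)\triangleq\min\{K:e_K(V)\le\varepsilon\}$.

**Corollary 1.** *Under the assumptions of Theorem 1 the following hold.*

*(a) $\sup_K|e_K(\hat W)-e_K(P_n)|=o_{\mathbb P}(1)$. For every $\varepsilon>0$ outside the countable set $\{e_K(W):K\ge1\}$, with high probability $K_\varepsilon(\hat W)=K_\varepsilon(P_n)=K_\varepsilon(W)<\infty$.*

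*(b) The singular values of $\hat W$ and $P_n$ differ by $o_{\mathbb P}(1)$, uniformly in their index.*

*(c) If $\delta_F(P_n,W)\to0$, then the entropy rate of $P_n$ can be estimated with additive error $o_{\mathbb P}(1)$.*

## 5 Proof of the optimality of Algorithm 1

We prove Theorem 1 and Corollary 1 in Sections 5.1–5.4, Theorem 2 in Section 5.5, and Theorem 3 in Sections 5.6 and 5.7.

For Theorem 1, let $\|\cdot\|_\bullet$ be the spectral or the Frobenius norm, according to the claim being proved. Fix couplings $\gamma_n$ under which $\|P_n-W\|_\bullet\to0$. Functions on $[n]$ and on $\Omega$ are viewed as elements of $L^2(\gamma_n)$, and $h_n\to h$ means $\|h_n-h\|\to0$. Notice that $w\to\infty$ and $L\to\infty$.

### 5.1 Convergence of the chain

**Lemma 1.** *Let $W$ be admissible, and let $W'_n$ be Markov kernels with stationary densities $\rho_n\in L^2$. If $\|W'_n-W\|\to0$ under some couplings, then $(W'_n)^j\rho_n\to W^j\rho$ for each $j\ge0$. Under (A), moreover, $f_{j,n}\to f_j$ and $\phi_{k,n}\to\phi_k$, and for large $n$ the norm of $P_n^j$ on the mean-zero functions of $L^2(\Pi_n)$ is at most $Ce^{-j/C}$.*

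*Proof.* Let $W^\infty(x,y)=\rho(y)$. Since $W$ is admissible, Doeblin's argument gives $\|W^j-W^\infty\|\le Ce^{-j/C}$. We have $(W_n'^T)^j\rho_n=\rho_n$ and $(W^\infty)^T\rho_n=\rho$. Hence, for every fixed $j$,

$$\|\rho_n-\rho\|\le(Ce^{-j/C}+o(1))\|\rho_n\| .$$

Thus $\rho_n\to\rho$. The other limits follow from their formulas, using $\eta^{-1}\le\rho_n\le\eta$ under (A).

It also follows that $\|P_n^j-\mathbf 1\Pi_n^T\|\le1/(2\eta)$ for some fixed $j$ and all large $n$. In $L^2(\Pi_n)$ this norm is at most $1/2$. Submultiplicativity finishes the proof. □

### 5.2 Concentration of the collision counts

**Lemma 2.** *With high probability, all estimates (2) used by Algorithm 1 are within $w^{-1/4}$ of the corresponding quantities for $P_n$.*

*Proof.* Enlarge each $I_a$ by $L$ steps on both sides. The five intervals remain at distance at least $M/2$ from each other and from time $0$. By Lemma 1, we may replace the five stretches of the path by independent stationary ones, at a cost of $C\sqrt n\,e^{-M/C}=o(1)$ in total variation. The estimates are then unbiased by (1).

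Let $Y_t=(X_{t-L},\dots,X_{t+L})$. Each $\hat H^k_{i,j}$, and each inner product in $\hat G_{i,j}$, has the form

$$M^{-s}\sum_{t_1,\dots,t_s}h(Y_{t_1},\dots,Y_{t_s}),$$

where $s\le r$ and the times run over $s$ different intervals. The function $h$ is $n^{s-1}$ times the indicator of $s-1$ equalities that connect the $s$ windows in a tree.

Let $h=\sum_{J\subseteq[s]}h_J$ be the Hoeffding decomposition, and take $J\neq\varnothing$. Then $\|h_J\|^2\le\mathbb E[hh']$, where $h'$ is $h$ with the windows outside $J$ resampled. The equalities in $hh'$ connect $2s-|J|$ independent windows. Keep a spanning tree of these equalities and remove its leaves one at a time. Each removal contributes a probability of at most $\eta/n$. Therefore

$$\|h_J\|^2\le n^{2s-2}(\eta/n)^{2s-|J|-1}\le Cn^{|J|-1}.$$

By Lemma 1 and the Markov property, every mean-zero function $\psi$ of a window satisfies

$$\mathbb E\Big(M^{-1}\sum_{t\in I_a}\psi(Y_t)\Big)^2\le \frac{CL}{M}\|\psi\|^2 .$$

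Apply this in each coordinate of $h_J$. Since $T_n\le n$, the variance of each estimate is at most

$$C\sum_{m=1}^{r}(L/M)^mn^{m-1}\le CL^5/w .$$

There are $O(L^3)$ estimates. Chebyshev's inequality bounds the failure probability by $CL^8w^{-1/2}+o(1)=o(1)$. □

From now on we treat the estimation errors as arbitrary deterministic sequences bounded by $w^{-1/4}$.

### 5.3 The matrices represent the operators

**Lemma 3.** *There are linear contractions $\Phi=\Phi_n:L^2(\gamma_n)\to\mathbb R^L$ such that, for all fixed $h,h'\in L^2(\alpha)$ and each fixed $k$ in use:*

1. *$\langle\Phi h,\Phi h'\rangle\to\langle h,h'\rangle$ and $\|v-\Phi1\|\to0$;*
2. *$\|\hat A_k\|\le\eta+o(1)$ and $\|\hat A_k\Phi h-\Phi(\phi_kh)\|\to0$;*
3. *$\|\hat B-\Phi W\Phi^T\|_\bullet\to0$.*

*Proof.* Define $F_\pm c=\sum_{j<L}c_jf_{\pm j,n}$ for $c\in\mathbb R^L$, and put

$$G_\pm=F_\pm^TF_\pm+I/L,\qquad R_\pm=F_\pm G_\pm^{-1}F_\pm^T,\qquad\Phi=G_+^{-1/2}F_+^T .$$

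Then $0\le R_\pm\le I$ and $\Phi^T\Phi=R_+$. Furthermore,

$$\|h-R_\pm h\|^2\le\langle h,(I-R_\pm)h\rangle=\min_c\big(\|h-F_\pm c\|^2+\|c\|^2/L\big).$$

By cyclicity, $h$ can be approximated arbitrarily well by a fixed finite combination of the $f_{\pm j}$. Insert its coefficients as $c$ and use Lemma 1. This gives

$$R_\pm h\to h\qquad\text{for every }h\in L^2(\alpha).\tag{4}$$

Suppose first that the estimates are exact. Since $\langle f_{j,n},1\rangle=\|\rho_n\|^2$ for all $j$, we have $\Phi1=\|\rho_n\|^2G_+^{-1/2}\mathbf 1$. Claim 1 now follows from (4). By (1) and (3),

$$\mathcal R(\hat H^k)=\Phi R_-\phi_{k,n}\Phi^T,\qquad\hat B=\Phi R_-P_n\Phi^T,$$

where $\phi_{k,n}$ acts by multiplication. Hence $\|\hat A_k\|\le\eta$ and

$$\hat A_k\Phi h=\tfrac12\Phi\,(R_-\phi_{k,n}+\phi_{k,n}R_-)R_+h .$$

The functions $\phi_{k,n}$ are uniformly bounded and converge, so $\phi_{k,n}h\to\phi_kh$. Together with (4) this proves claim 2.

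For claim 3, notice that

$$\|\hat B-\Phi W\Phi^T\|_\bullet\le\|P_n-W\|_\bullet+\|(R_--I)W\|_F .$$

The last term vanishes by (4) and dominated convergence in the singular value decomposition of $W$.

Finally, the exact matrices have bounded entries and satisfy $G_\pm\ge I/L$. The estimation errors therefore change $\hat A_k$ and $\hat B$ in Frobenius norm, and $v$ in Euclidean norm, by at most $L^{O(1)}w^{-1/4}=o(1)$. □

### 5.4 Proving Theorem 1 and Corollary 1

Regard the thresholds as the start of one infinite sequence. For $b\in\{0,1\}^m$ define

$$\Omega_b\triangleq\{x:\mathbb 1[\phi_{k_i}(x)>\vartheta_i]=b_i\text{ for all }i\le m\},\qquad E_b\triangleq E_m^{b_m}\cdots E_1^{b_1}.$$

Almost surely, no $\vartheta_i$ is an atom of the law of $\phi_{k_i}$, and the thresholds belonging to each $k$ in use are dense in $(0,\infty)$. Fix such a sequence.

The cells $\Omega_b$ then generate the $\sigma$-algebra of $\Omega$, up to null sets. For $r=4$ this holds because $\rho$ separates. For $r=5$ it holds because all $W^j\rho$ are measurable with respect to the cells and span a dense subspace.

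*Step 1: the projections find the cells.* We claim that, for fixed $b$ and $h\in L^2(\alpha)$,

$$\|E_b\Phi h-\Phi(\mathbb 1_{\Omega_b}h)\|\to0.\tag{5}$$

Lemma 3 gives $\|\chi(\hat A_k)\Phi h-\Phi(\chi(\phi_k)h)\|\to0$ for polynomials $\chi$, and hence for continuous $\chi$. Choose continuous $\chi,\psi$ with $|\mathbb 1_{(\vartheta_i,\infty)}-\chi|\le\psi\le1$, where $\psi$ is supported close to $\vartheta_i$. Then

$$\|(E_i^1-\chi(\hat A_{k_i}))\Phi h\|\le\|\psi(\hat A_{k_i})\Phi h\|\to\|\psi(\phi_{k_i})h\| .$$

The same limit bounds the error of replacing $\chi(\phi_{k_i})h$ by $\mathbb 1[\phi_{k_i}>\vartheta_i]h$. It can be made arbitrarily small, because $\vartheta_i$ is not an atom. This proves the claim for one projection, and induction gives (5).

*Step 2: further splitting does no harm.* For every string $b$ of length less than $L$,

$$E_{b0}^TE_{b0}+E_{b1}^TE_{b1}=E_b^TE_b.\tag{6}$$

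In particular $\sum_{b\in\{0,1\}^L}E_b^TE_b=I$, so $\hat\alpha$ is a probability vector. Define $\Theta:\mathbb R^L\to L^2(\hat\alpha)$ by

$$(\Theta c)(b)\triangleq\langle E_bv,E_bc\rangle/\hat\alpha_b .$$

The Cauchy–Schwarz inequality gives $\|\Theta c\|^2\le\sum_b\|E_bc\|^2=\|c\|^2$. As an operator, $\hat W=\Theta\hat B\Theta^T$.

Put $\Psi=\Theta\Phi$, which is again a contraction. Let $[b]$ be the set of clusters that start with a fixed string $b$. By (5), (6) and Lemma 3,

$$\hat\alpha([b])=\|E_bv\|^2\to\alpha(\Omega_b),\qquad\int_{[b]}\Psi h\,d\hat\alpha=\langle E_bv,E_b\Phi h\rangle\to\int_{\Omega_b}h\,d\alpha.\tag{7}$$

*Step 3: the relabelling.* By the first limit in (7), the laws of the first $m_n$ bits under $\alpha$ and $\hat\alpha$ are $o(1)$ apart in total variation, provided that $m_n\to\infty$ slowly enough. Couple $\alpha$ and $\hat\alpha$ so that these bits agree with high probability.

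Let $h$ depend on finitely many bits. Under this coupling, (7) gives $\langle\Psi h,h\rangle\to\|h\|^2$. Hence

$$\|\Psi h-h\|^2\le2\|h\|^2-2\langle\Psi h,h\rangle\to0 .$$

Such functions are dense and $\Psi$ is a contraction, so $\Psi h\to h$ for every $h\in L^2(\alpha)$.

Apply this to the singular functions of $W$. Every finite part of the singular value decomposition converges, and $\Psi$ does not increase the Frobenius norm of the remainder. Thus $\|\Psi W\Psi^T-W\|_F\to0$. By Lemma 3,

$$\|\hat W-W\|_\bullet\le\|\hat B-\Phi W\Phi^T\|_\bullet+\|\Psi W\Psi^T-W\|_F\to0 .$$

Lemma 2 and the triangle inequality now give Theorem 1. □

*Proof of Corollary 1.* Each $e_K$ is 1-Lipschitz, and $e_K(W)$ decreases to zero by approximation with step functions. This gives (a). Part (b) is Weyl's inequality.

For (c), let $V$ be a Markov kernel with stationary density $\rho_V$, and put $g_V(x)=\int V(x,y)\ln V(x,y)\,\alpha(dy)$. The entropy rate of $P_n$ is $\ln n-\langle\rho_n,g_{P_n}\rangle$.

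Suppose that $\|V-W\|_F\to0$ along finite Markov kernels $V$. Then $\rho_V\to\rho$ by Lemma 1, and $g_V\to g_W$ in $L^1$ by uniform integrability. Jensen's inequality gives $0\le g_V(x)\le\ln\int V(x,y)^2\alpha(dy)$. Thus $g_V$ is bounded in $L^4$ and converges in $L^2$, so $\langle\rho_V,g_V\rangle\to\langle\rho,g_W\rangle$. Apply this to $P_n$ and to the Markov kernel nearest to $\hat W$. □

### 5.5 Proving Theorem 2

Work in $L^2(\pi)$, and let $\mathcal K$ be the closed span of $(W^j\rho)_{j\ge0}$. If $W$ is admissible, then $W^j\rho$ tends to a positive constant, so $1\in\mathcal K$.

*Proof of (a).* We use a rank-one perturbation argument, in the spirit of [15]. We have $\rho=\sum_j\xi_{j0}e_j/\xi_{00}$. Fix $k\ge1$ and condition on all coefficients except $\xi_{kk}$. This fixes $\rho$, which we may assume is bounded away from $0$ and $\infty$. With $u=e_k/\rho$ and $t=\xi_{kk}/\xi_{00}$,

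$$W=B+t\langle u,\cdot\rangle_\pi\,u,$$

where $B$ is a fixed compact self-adjoint operator. Almost surely $\langle u,\rho\rangle_\pi=\xi_{k0}/\xi_{00}\ne0$.

Let $\mathcal Z$ consist of the spectrum of $B$ and the zeros of $z\mapsto\langle\rho,(B-z)^{-1}u\rangle_\pi$. This function is analytic on a connected set and behaves like $-\langle\rho,u\rangle_\pi/z$ at infinity. Hence $\mathcal Z$ is countable.

Suppose that $u\notin\mathcal K$. The space $\mathcal K^\perp$ is invariant under $W$, so it has a basis of eigenvectors. One of them satisfies

$$W\psi=z\psi,\qquad\langle\psi,\rho\rangle_\pi=0,\qquad\langle\psi,u\rangle_\pi\ne0 .$$

If $z$ is not in the spectrum of $B$, then $\psi$ is a nonzero multiple of $(B-z)^{-1}u$. In either case $z\in\mathcal Z$.

Each $z$ arises in this way for at most one $t$. Indeed, if $\psi$ and $\psi'$ belong to $t$ and $t'$, then self-adjointness gives $(t-t')\langle\psi,u\rangle_\pi\langle\psi',u\rangle_\pi=0$. Only countably many $t$ are therefore exceptional, so $e_k/\rho\in\mathcal K$ almost surely.

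The functions $e_k/\rho$, $k\ge1$, span a dense subspace of $1^\perp$. Since $W^*=W$, the kernel is cyclic. □

*Proof of (b).* Shifting finitely many Gaussians gives an equivalent law, so we may take all $m_{jk}=0$. On $1^\perp$ we then have $W=D\Xi D$, where $D=\operatorname{diag}(\sigma_j)$ and $\Xi=(\xi_{jk})$. We expose $\Xi$ one direction at a time, as in [16].

Put $x_0=\rho-\int\rho\,d\pi\neq0$. Recursively, let $u_j$ be the unit vector obtained by orthogonalizing $Dx_j$ against $u_0,\dots,u_{j-1}$, and put $x_{j+1}=D\Xi u_j$.

The vector $u_j$ is determined by $\Xi u_0,\dots,\Xi u_{j-1}$ and is orthogonal to its predecessors. Hence $\Xi u_j$ is a fresh standard Gaussian sequence. Thus $x_1,x_2,\dots$ are independent copies of a Gaussian vector with full support in $1^\perp$. Almost surely the recursion never stops, and these vectors are dense in $1^\perp$.

Finally, $u_j\in D\operatorname{span}(x_0,\dots,x_j)$, so $x_{j+1}\in W\operatorname{span}(x_0,\dots,x_j)$. If $W$ is admissible, all $x_j$ therefore lie in $\mathcal K$. The same argument with $\Xi^T$ applies to $W^*$. □

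### 5.6 What a short path can see

A *pattern* is a finite set of vertices together with a finite family of *words*, which are nonempty sequences of vertices. Every vertex must occur in some word. The pattern is a *tree* or a *forest* if the multigraph joining each word to its letters is one. Its *order* is its number of words. We write $\operatorname{aut}$ for the number of automorphisms, including permutations of identical words. The *moment* of a tree $F$ is

$$t_F(W)\triangleq\int\prod_{(v_1,\dots,v_\ell)\in F}\Big(\rho(y_{v_1})\prod_{i<\ell}W(y_{v_i},y_{v_{i+1}})\Big)\prod_v\alpha(dy_v).$$

**Proposition 1.** *Let $W,W'$ be admissible, $r\ge2$ and $T_n=O(n^{1-1/r})$.*

*(a) If $t_F(W)=t_F(W')$ for all trees of order less than $r$, then the total variation distance between the paths sampled from $W$ and $W'$ stays bounded away from one.*

*(b) The same holds for independent transitions. In that case equality is only needed for trees whose words have at most two letters.*

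*Proof.* We may assume that $T_n\to\infty$ and that $\eta$ is common to both kernels. Put $\tau=4T_n$ and $\epsilon=\tau/n$.

*Step 1: independent words.* In case (a) let $\beta=\eta^{-4}/2$ and $q_\ell=\beta^2(1-\beta)^{\ell-1}$. In case (b) let $\beta=0$ and $q_\ell=\frac12\mathbb 1[\ell=2]$. In both cases $\sum_\ell\ell q_\ell=1$. Put $\bar q=\sum_\ell q_\ell$ and

$$Q_n(x,x')=\frac{P_n(x,x')-\beta\pi_n(x')}{1-\beta},\qquad Q(y,y')=\frac{W(y,y')-\beta\rho(y')}{1-\beta}.$$

Both $nQ_n$ and $Q$ are bounded away from $0$ and $\infty$, and $Q$ has stationary density $\rho$.

In case (a), the chain restarts from $\pi_n$ with probability $\beta$ at every step. In both cases the data is thus read off from independent words with law proportional to

$$\mu_n(x_1,\dots,x_\ell)=\tau q_\ell\,\pi_n(x_1)\prod_{i<\ell}Q_n(x_i,x_{i+1}).$$

The first $\operatorname{Poisson}(\tau\bar q)$ words contain all the data with high probability. Given the hidden positions, they form a Poisson process with intensity $\mu_n$.

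Averaged over the positions, the law of this list is invariant under permutations of the states and of the words. Given its pattern up to isomorphism, the list is therefore uniform, whatever the kernel. It suffices to compare the laws of the patterns.

The pattern is a forest with high probability. Indeed, a cycle through $j$ words requires $j$ equalities between disjoint pairs of letter positions, each with conditional probability at most $C/n$. The expected number of cycles is at most $\sum_{j\ge1}(C\epsilon\sum_\ell\ell^2q_\ell)^j=O(\epsilon)$.

*Step 2: removing the normalizations.* Let $\alpha_n$ be the empirical law of $y_1,\dots,y_n$. Put $\zeta=\alpha_n-\alpha$ and $\Delta=n^{-1/2}\ln n$. Let $\mathcal G$ be the event that

$$\int\rho\,d\zeta,\qquad g(y_x)\triangleq\int Q(y_x,y)\,\zeta(dy),\qquad\frac1{\rho(y_x)}\int\rho(y)Q(y,y_x)\,\zeta(dy)$$

have absolute value at most $\Delta$ for all $x$, and that $|\iint\rho(y)Q(y,y')\,\zeta(dy)\zeta(dy')|\le\Delta^2$. The double integral has second moment $O(n^{-2})$. Together with Hoeffding's inequality, this shows that $\mathcal G$ has high probability.

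Define

$$\nu(u_1,\dots,u_\ell)=q_\ell\,\rho(u_1)\prod_{i<\ell}Q(u_i,u_{i+1}),\qquad\mu(x_1,\dots,x_\ell)=\tau n^{-\ell}\nu(y_{x_1},\dots,y_{x_\ell}).$$

On $\mathcal G$ we have $\mu/\mu_n=(1+O(\Delta))^\ell$, so $\sum(\sqrt\mu-\sqrt{\mu_n})^2=O(\tau\Delta^2)=o(1)$. By the Hellinger bound for Poisson processes, we may replace $\mu_n$ by $\mu$.

The total mass of $\mu$ is $\Lambda=\tau\sum_\ell q_\ell\Lambda_\ell$. Here $\Lambda_\ell=\int\psi_\ell\,d\alpha_n$, with $\psi_1=\rho$ and $\psi_{\ell+1}=\int\psi_\ell(y)Q(y,\cdot)\,\alpha_n(dy)$. On $\mathcal G$, induction gives $|\psi_\ell/\rho-1|\le(1+\Delta)^\ell-1$ at the sample points. Since $\int\rho g\,d\alpha=\int\rho\,d\zeta$,

$$\Lambda_{\ell+1}-\Lambda_\ell=\int\psi_\ell\,g\,d\alpha_n=\int\rho\,d\zeta+O\big(\ell\Delta^2(1+\Delta)^\ell\big).$$

Also $\Lambda_1=1+\int\rho\,d\zeta$. Summing over $\ell$ gives, uniformly on $\mathcal G$,

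$$\Lambda=\tau\bar q-\tau+\epsilon\sum_{x=1}^n\rho(y_x)+o(1).\tag{8}$$

*Step 3: the component counts are asymptotically independent Poisson variables.* For a pattern $F$ let

$$\mathcal I(F)=\int\prod_{e\in F}\nu(u_e)\prod_ve^{-\epsilon\rho(u_v)}\alpha(du_v),$$

where $u_e$ lists the variables of the word $e$. For a tree of order $s$ put $\lambda(F)=n\epsilon^s\mathcal I(F)/\operatorname{aut}(F)$. Let $a=\int e^{-\epsilon\rho}d\alpha$. We claim that, summing over isomorphism classes of trees,

$$\sum_F\lambda(F)=n(1-a)+\tau\bar q-\tau.\tag{9}$$

To see this, grow a branching process from a root with law $\alpha$. For each $\ell$ and $i\le\ell$, a vertex of type $u$ spawns a Poisson process of words of length $\ell$ in which it is the $i$th letter. The intensity is $\epsilon\nu$ with $u_i=u$, and the other letters are new vertices. The total rate for given $\ell$ and $i$ is $\epsilon q_\ell\rho(u)$. For small $\epsilon$ the process is therefore finite almost surely.

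It produces the rooted tree $(F,v)$ with probability $\epsilon^s\mathcal I(F)/\operatorname{aut}(F,v)$. This is $\lambda(F)/n$ times the size of the orbit of $v$. Give a vertex $v$ the weight $1-\sum_{e\ni v}(1-1/|e|)$, where $|e|$ is the length of $e$. The weights in a tree sum to one. Hence $\sum_F\lambda(F)/n$ is the expected weight of the root on the event that it spawns a word. This expectation is $1-a-\epsilon(1-\bar q)$, which proves (9).

Let $\mathbb Q$ be the law of the forest with independent $\operatorname{Poisson}(\lambda(F))$ numbers of copies of the trees $F$. Consider a forest $\mathcal F$ with $m\le n$ vertices, $s$ words and $N$ letters in total. Then

$$\mathbb Q[\mathcal F]=e^{-\sum_F\lambda(F)}\,\frac{n^{m-N}\tau^s\,\mathcal I(\mathcal F)}{\operatorname{aut}(\mathcal F)} .$$

Given the positions, the process with intensity $\mu$ has pattern $\mathcal F$ with probability $e^{-\Lambda}\sum\prod_e\mu(x_e)/\operatorname{aut}(\mathcal F)$. The sum is over injections of the vertices into $[n]$. Insert (8), drop the restriction to $\mathcal G$, and integrate over the positions. By (9), uniformly in $\mathcal F$,

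$$\frac{\mathbb P[\mathcal F,\mathcal G]}{\mathbb Q[\mathcal F]}\le(1+o(1))\,\frac{n!\,a^{n-m}e^{n(1-a)}}{(n-m)!\,n^m}=(1+o(1))\,\frac{\mathbb P[\operatorname{Poisson}(na)=n-m]}{\mathbb P[\operatorname{Poisson}(n)=n]} .$$

Since $a\to1$, Stirling's formula bounds this by $1+o(1)$. The probabilities $\mathbb P[\mathcal F,\mathcal G]$ sum to $1-o(1)$. Hence the law of the pattern is within $o(1)$ of $\mathbb Q$ in total variation.

*Step 4: comparing the means.* In $t_F(Q)$, expand every factor as $(W-\beta\rho)/(1-\beta)$. Choosing $\rho$ cuts a word in two. Each resulting component contains at most one piece of each original word, since $F$ is a tree. Its order is thus at most that of $F$. Therefore the assumed equalities of moments also hold for $Q$ and $Q'$.

Next expand the exponentials in $\mathcal I(F)$, and write $\lambda(F)=n\sum_jc_j(F)\epsilon^j$. A factor $\rho(u_v)$ attaches a one-letter word at $v$. So $c_j(F)$ is a combination of moments of $Q$ of order $j$, with coefficients that do not depend on the kernel. It follows that $c_j(F)=c'_j(F)$ for $j<r$.

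It remains to bound the other terms. Choose $z>1$ with $c\triangleq\sum_\ell\ell q_\ell z^{\ell-1}<\infty$, and then $\epsilon_0>0$ with $e^{\epsilon_0\eta(1+c)}\le z$. Give each word the weight $\epsilon_0\nu$ and each vertex the weight $e^{\epsilon_0\rho}$. Sum the integrated weights of all rooted trees of depth at most $h$, each divided by its number of automorphisms, and include the bare root. Let $Z_h$ be the supremum of this sum over the type of the root. The exponential formula gives

$$Z_0\le e^{\epsilon_0\eta},\qquad Z_{h+1}\le\exp\Big(\epsilon_0\eta+\epsilon_0\eta\sum_\ell\ell q_\ell Z_h^{\ell-1}\Big).$$

Thus $Z_h\le z$ for all $h$, and so $\sum_F\sum_j|c_j(F)|\epsilon_0^j\le z$. For $\epsilon\le\epsilon_0$ we conclude that

$$\sum_F|\lambda(F)-\lambda'(F)|\le2zn(\epsilon/\epsilon_0)^r=O(T_n^r/n^{r-1})=O(1).$$

The two Poisson forests can be coupled to agree with probability $\exp(-\sum_F|\lambda(F)-\lambda'(F)|)$, which is bounded away from zero. □

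If $\rho$ is constant, all tree moments equal one. Proposition 1 then rules out every exponent below one, in line with [8]. Some condition such as cyclicity is therefore necessary in Theorem 1.

### 5.7 Proving Theorem 3

*Step 1: the moments of small order.* Vertices that lie in only one word can be integrated out. A word with just one shared vertex then contributes a factor $\rho$ at that vertex. In a tree of order at most four, at most two words have several shared vertices. According to whether there are none, one or two, the moment has the form

$$\int\rho^s\,d\alpha,\qquad\mathbb E\prod_{i=1}^{s-1}\rho(Z_{t_i}),\qquad\text{or}\qquad G_{i,j},$$

where $s$ is the order. Two facts follow.

- Every moment of order at most four equals $\langle1,Y1\rangle_\pi$, where $Y$ is a product of $W$, $W^*$ and multiplications by $\rho$.
- Every moment of order at most three equals $1$, $\langle1,\rho\rangle_\pi$ or $\langle\rho,W^j\rho\rangle_\pi$ for some $j\ge0$.

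*Step 2: a skew-adjoint operator.* We choose an operator $\mathcal A$ on $L^2(\pi)$ and a bounded function $g\neq0$. There are three cases.

**Case 1: part (a) with $r(W)=5$.** Since $\rho$ does not separate, there is a bounded $g\ne0$ with $\mathbb E_\pi[g\mid\rho]=0$. Put

$$\mathcal Ah=g\,\mathbb E_\pi[h\mid\rho]-\mathbb E_\pi[gh\mid\rho].$$

This operator commutes with multiplication by bounded functions of $\rho$.

**Case 2: part (a) with $r(W)=4$.** Let $\mathcal E=\operatorname{span}(1,\rho)$. Choose bounded orthonormal functions $g,g'$ orthogonal to $\mathcal E$, and put

$$\mathcal Ah=\langle g,h\rangle_\pi\,g'-\langle g',h\rangle_\pi\,g .$$

**Case 3: part (b).** Fix an integer $r\ge\max(2,1/c)$. Consider the rooted trees of order less than $r$ whose words have at most two letters, including the bare root. For each, let $\chi$ be the function of the root obtained by integrating out the other vertices in $t_F(W)$. Let $\mathcal E$ be spanned by $1$, $\rho$ and all $\chi$, $W\chi$ and $W^*\chi$. This space has finite dimension, so we can define $\mathcal A$ as in Case 2.

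In each case $\mathcal A$ is skew-adjoint and is also bounded on $L^\infty$.

*Step 3: the deformed kernels.* Put

$$U_t=e^{t\mathcal A},\qquad h_t=U_t1,\qquad\alpha_t=h_t^2\alpha,\qquad\pi_t=h_t^2\pi,\qquad V_th=U_th/h_t .$$

Both $U_t$ and $V_t$ are within $O(t)$ of the identity on $L^\infty$. In Cases 2 and 3 we have $h_t=1$. In Case 1 the mass of $\alpha_t$ is $\langle U_t1,\rho^{-1}U_t1\rangle_\pi=\langle1,\rho^{-1}\rangle_\pi=1$. So $\alpha_t$ is always a probability measure. The map $V_t:L^2(\pi)\to L^2(\pi_t)$ is unitary and fixes $1$ and $\rho$.

Define $W_t=V_tWV_t^{-1}$. With $\kappa(x,y)=W(x,y)/\rho(y)$, its kernel with respect to $\alpha_t$ is

$$W_t(x,y)=\rho(y)\,\frac{((U_t\otimes U_t)\kappa)(x,y)}{h_t(x)h_t(y)}=W(x,y)+O(t),$$

uniformly in $x$ and $y$. Moreover $W_t1=W_t^*1=1$. For small $t$, the kernel $W_t$ is therefore admissible with stationary density $\rho$. We have

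$$W_t^j\rho=V_tW^j\rho,\qquad W_t^{*j}\rho=V_tW^{*j}\rho.\tag{10}$$

Thus $W_t$ is cyclic. Since $\alpha_t$ and $\alpha$ have the same null sets, $r(W_t)=r(W)$.

*Step 4: the moments agree.* In Case 1, $V_t$ commutes with multiplication by $\rho$. By Step 1, all moments of order at most four are independent of $t$. In Case 2, the same holds up to order three, because $V_t$ fixes $1$ and $\rho$.

In Case 3, each $\chi$ is a product of factors $\rho$, $\rho W\chi'$ and $\rho W^*\chi'$, where the $\chi'$ belong to smaller trees. Since $V_t$ fixes $\mathcal E$ pointwise, $W_t\chi'=W\chi'$ and $W_t^*\chi'=W^*\chi'$. By induction, every $\chi$ and its integral are independent of $t$.

In all three cases, Proposition 1 applies to any pair $W_s,W_t$.

*Step 5: the kernels differ.* The curve $t\mapsto V_tg$ is smooth in $L^\infty$, with derivative $\mathcal Ag-g\,\mathcal A1$ at zero. This equals $-\mathbb E_\pi[g^2\mid\rho]-g^2$ in Case 1, and $g'$ otherwise. It is nonzero, so the operators $V_t$ are distinct on a small interval $[0,t_0]$.

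Suppose that $\delta_S(W_s,W_t)=0$. By Lemma 1, the sequences $(W_s^j\rho)_j$ under $\alpha_s$ and $(W_t^j\rho)_j$ under $\alpha_t$ have the same joint law. By (10) and cyclicity, $V_sh$ and $V_th$ then have the same law for every $h\in L^2$.

Take $h=V_s^{-1}\mathbb 1_B$ for a measurable set $B$. Then $V_th$ is an indicator function. For small $t_0$ it lies at uniform distance less than one from $\mathbb 1_B$, so it equals $\mathbb 1_B$. Hence $V_tV_s^{-1}$ fixes all indicators. This gives $V_t=V_s$, and so $s=t$.

Thus $\delta_S(W_s,W_t)>0$ whenever $s\ne t$. An estimator consistent at both kernels would distinguish them with error probability tending to zero. This contradicts Proposition 1, and proves Theorem 3. □

## 6 Conclusion

The experiments in [4] suggest that real data has no true number of clusters. We have shown that a generic chain can nevertheless be learned as a whole, together with its best block approximation at every resolution, from a path that visits a vanishing fraction of its states. The required length is $n^{3/4}$ when the stationary density identifies the latent position, and $n^{4/5}$ otherwise. Neither exponent grows with the rank or the latent dimension.

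Three limitations remain. Firstly, Theorem 1 gives no rate. The constant in front of $n^{4/5}$ for a given accuracy depends on how quickly the functions $W^j\rho$ fill $L^2$, and it may be very large. Secondly, the kernels in Theorem 3 need not stay in a prescribed smoothness class, so an estimator tailored to one such class might need less data. Thirdly, Assumption (A) does not cover perturbations of fixed strength that concentrate on a few entries per row, such as the Dirichlet perturbation simulated in [4].
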